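# The Optimal Block Order of Objective-independent Relaxations for Multi-objective SOS-convex Problems over an LMI Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Lee, Ogata and Tanaka compute efficient solutions for SOS-convex objectives of degree at most $2d$ in $n$ variables, over a linear matrix inequality (LMI), by means of the moment matrix of order $\binom{n+d}{d}$. We ask whether this matrix can be replaced by smaller matrix inequalities which are also independent of the objectives. When the feasible set has interior points, we prove that it cannot. Any finite number of smaller blocks, with any number of auxiliary variables, gives a wrong Pareto front for almost every member of an explicit family of bi-objective problems. For $n\ge2$, an exact relaxation attaining the bound must contain the moment matrix of the feasible point, locally and up to congruence and scaling. We also determine the optimal block order for sums of convex ridge polynomials with prescribed directions. For prescribed partial degrees, the Newton polytope reduction is optimal up to a factor depending only on $d$.

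*Mathematics Subject Classification.* 90C29, 90C22, 14P10.

*Key words and phrases.* multi-objective optimization, SOS-convex polynomials, moment matrix, semidefinite extension degree.

## 1. Introduction

Let $f_1,\dots,f_p$ be SOS-convex polynomials on $\mathbb R^n$ of degree at most $2d$, where $d\ge1$, and let $F(x)=A_0+\sum_i x_iA_i$ be a symmetric matrix pencil. Our subject is the problem

$$\text{Min}_{\mathbb R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad F(x)\succeq0. \tag{1.1}$$

Throughout, its feasible set $K$ is assumed to have nonempty interior. A point $\bar x\in K$ is *efficient*, and $f(\bar x)$ is *non-dominated*, if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$.

Let $v_d(x)$ be the vector of the $s(d):=\binom{n+d}{d}$ monomials of degree at most $d$. For $y\in\mathbb R^{s(2d)}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$, applied entrywise to vectors and matrices. Jiao, Lee, Ogata and Tanaka [8] treat (1.1) by the $\epsilon$-constraint method and by the hybrid method. Their semidefinite programs [8, (3.8) and (3.24)] are the corresponding scalarizations of

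$$\text{Min}_{\mathbb R^p_+}\ L_y(f)\quad\text{s.t.}\quad y\in\mathcal M,\quad F(L_y(x))\succeq0, \tag{1.2}$$

where $\mathcal M$ is the set $\mathcal M_d:=\{y: y_0=1,\ L_y(v_dv_d^T)\succeq0\}$.

The same set $\mathcal M_d$ serves all objectives, at the price of a matrix inequality of order $s(d)$. In [8, Example 3.13] this order is lowered from 6 to 4 by a theorem of Reznick [12]. Since only convex polynomials have to be handled, one might hope for much larger savings. To make the question precise, we use two notions.

**Definition 1.1.** A *relaxation* is a convex set $\mathcal M\subseteq\mathbb R^{s(2d)}$ with $v_{2d}(K)\subseteq\mathcal M\subseteq\{y:y_0=1\}$. It is *exact for $f$* if, for each feasible $y$ of (1.2), some $x\in K$ satisfies $f(x)\le L_y(f)$. It is *exact for a class* of polynomials if it is exact for every $f$ with components in that class.

Exactness implies that (1.1) and (1.2) have the same non-dominated points, and that their $\epsilon$-constraint and hybrid problems have the same values.

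**Definition 1.2.** A *lift* of a set $\mathcal M$ is a representation

$$\mathcal M=\pi(S),\qquad S=\{\zeta\in\mathbb R^q: G_i(\zeta)\succeq0,\ i=1,\dots,N\}, \tag{1.3}$$

where $\pi$ is affine and $G_i$ is an affine map into the symmetric matrices of order $k_i$. Its *block order* is $\max_ik_i$.

The numbers $N$ and $q$ are unrestricted, and the lift may depend on $F$. Our main results are as follows.

- The least block order of a relaxation that is exact for all SOS-convex polynomials of degree at most $2d$ is $s(d)$ (Theorem 3.4). If arbitrary closed convex semialgebraic cones are allowed, one of them must lie in a space of dimension at least $s(2d)$ (Theorem 3.7).
- For $n\ge2$, every lift attaining $s(d)$ has a block which, over an open set of feasible points $x$, equals $v_d(x)v_d(x)^T$ up to congruence and scaling (Theorem 3.8).
- For sums of convex ridge polynomials with prescribed directions, the least block order is given by an exact formula (Theorem 3.9). For prescribed partial degrees, we determine it up to a factor depending only on $d$, and exactly for the degrees in [8, Example 3.13] (Theorem 3.11).

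These bounds concern relaxations that are chosen before the objectives, as in [8]. The restriction is necessary, since each of our test objectives, taken alone, has a second-order cone representation.

The closest earlier result is due to Averkov [2], who extended work of Fawzi [5]; see also Saunderson [13]. Averkov proved the bound $s(d)$ for closed convex cones of nonnegative polynomials that contain *all sums of squares* of degree at most $2d$. His argument needs polynomials that vanish on any prescribed $s(d)-1$ points of a large finite set and are positive on the other points. A nonnegative convex polynomial vanishes on the affine hull of its zeros, so with convex polynomials that argument gives at most $n+1$. It therefore covers our bound only for $d=1$. We show that containing the *$2d$-th powers of affine functions* already forces the order $s(d)$ (Corollary 3.6). Josz [9] had shown that two particular replacements of the sum of squares hierarchy, based on linear and second-order cone programming, fail on a convex problem.

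Our proofs use the factorization of lifts of Gouveia, Parrilo and Thomas [6] and Scheiderer's passage from lifts to sums of squares of algebraic functions [15, 16]. We combine these with a classical property of osculating spaces [7].

Section 2 collects the tools. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

We write $\mathbb R[x]_k$ for the polynomials of degree at most $k$. For a polynomial $g$ and $a\in\mathbb R^n$, put

$$D_ag(x):=g(x)-g(a)-\nabla g(a)^T(x-a).$$

The polynomial $g$ is *SOS-convex* if $\nabla^2g=HH^T$ for a polynomial matrix $H$. In that case every $D_ag$ is a sum of squares [1]. For a relaxation $\mathcal M$, let

$$\mathcal P(\mathcal M):=\{g\in\mathbb R[x]_{2d}: L_y(g)\ge0\text{ for all }y\in\mathcal M\}.$$

We use the following standard facts on semialgebraic sets [4]. Sets defined from them by first-order formulas are semialgebraic. A semialgebraic set of positive measure has interior points. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset.

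We also need two elementary facts. First, if $u$ ranges over a nonempty open set, the powers $\langle u,x\rangle^k$ span the forms of degree $k$. Likewise, the $k$-th powers of a nonempty open set of affine functions span $\mathbb R[x]_k$. Second, if $\ell$ is a nonconstant affine function and an analytic function $w$ satisfies $|w|\le|\ell|^k$ on an open set, then $w/\ell^k$ is analytic there. To see this, take $\ell$ as a coordinate and expand $w$ in a power series.

All our upper bounds come from the argument behind Lasserre's Jensen inequality [10].

**Lemma 2.1.** *Let $W_1,\dots,W_N$ be subspaces of $\mathbb R[x]_d$. Then*

$$\{y:y_0=1,\ L_y(w^2)\ge0\text{ for all }w\in W_1\cup\dots\cup W_N\}$$

*is a relaxation with blocks of orders $\dim W_i$. It is exact for $f$ if every $D_af_j$ is a sum of squares of elements of $\bigcup_iW_i$.*

*Proof.* Each $W_i$ contributes one positive semidefinite quadratic form, and all conditions hold at $y=v_{2d}(x)$. If $y$ is feasible for (1.2), then $a:=L_y(x)\in K$ and $L_y(f_j)-f_j(a)=L_y(D_af_j)\ge0$. □

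The next lemma is a form of the factorization theorem of [6].

**Lemma 2.2.** *Let $\mathcal K_1,\dots,\mathcal K_N$ be closed convex cones, let the maps $G_i$ be affine, and let $S=\{\zeta:G_i(\zeta)\in\mathcal K_i\text{ for all }i\}$. If an affine function $\psi$ has minimum $0$ on $S$, then there are $Z_1,\dots,Z_N$ such that*

$$\psi(\zeta)=\sum_i\langle Z_i,G_i(\zeta)\rangle\qquad(\zeta\in S),$$

*with every summand nonnegative on $S$. If $\mathcal K_i$ is a positive semidefinite cone, one can take $Z_i\succeq0$.*

*Proof.* Take $\zeta^0$ in the relative interior of $S$, and let $\mathcal F_i$ be the face of $\mathcal K_i$ whose relative interior contains $G_i(\zeta^0)$. Then $G_i(S)\subseteq\mathcal F_i$. Within its affine hull, $S$ is thus defined by the conditions $G_i(\zeta)\in\mathcal F_i$, and these are strictly feasible relative to the spaces $\operatorname{span}\mathcal F_i$. The conic duality theorem [3] gives the identity, with $Z_i\in\operatorname{span}\mathcal F_i$ nonnegative on $\mathcal F_i$. For a face of a positive semidefinite cone, such a $Z_i$ is positive semidefinite. □

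## 3. Main results: the block order of problem (1.2)

### 3.1. The lower bound

Let $\Lambda$ be the open set of nonconstant affine functions that have a zero in $\operatorname{int}K$. For $\ell\in\Lambda$, consider the test problem

$$\text{Min}_{\mathbb R^2_+}\ \big(\ell(x)^{2d}+\ell(x),\ \ell(x)^{2d}-\ell(x)\big)\quad\text{s.t.}\quad F(x)\succeq0. \tag{3.1}$$

Both objectives are SOS-convex. Their sum is nonnegative, so $(0,0)$ is a non-dominated point.

**Lemma 3.1.** *Let $\mathcal M$ be a relaxation. Suppose that $g\in\mathbb R[x]_{2d}\setminus\mathcal P(\mathcal M)$ is nonnegative on $K$ and vanishes at $a\in\operatorname{int}K$. Then some $y\in\mathcal M$ satisfies $L_y(x)=a$ and $L_y(g)<0$.*

*Proof.* Choose $y'\in\mathcal M$ with $L_{y'}(g)<0$. For small $\theta>0$, the point $x_\theta:=(a-\theta L_{y'}(x))/(1-\theta)$ lies in $K$. Since $\nabla g(a)=0$, we have $g(x_\theta)=O(\theta^2)$. Take $y=(1-\theta)v_{2d}(x_\theta)+\theta y'$. □

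In particular, if $\ell^{2d}\notin\mathcal P(\mathcal M)$, then the relaxed version of (3.1) has a feasible point with value $(-\eta,-\eta)$ for some $\eta>0$. Thus exactness for (3.1) implies $\ell^{2d}\in\mathcal P(\mathcal M)$.

Now let $W$ be a finite-dimensional space of analytic functions on an open ball $U$. For $a\in U$, let $j_a^kw$ be the Taylor polynomial of order $k$ of $w$ at $a$, written in the variable $h=x-a$. With $j_a^{-1}:=0$, put

$$I_a^k(W):=\{j_a^kw: w\in W,\ j_a^{k-1}w=0\}.$$

This is a linear space of forms of degree $k$, and

$$\dim W\ \ge\ \operatorname{rank}(j_a^e|_W)=\sum_{k=0}^e\dim I_a^k(W). \tag{3.2}$$

We call $U$ *regular* for $W$ if these ranks are independent of $a\in U$ for every $e\le2d$. The ranks are bounded and lower semicontinuous in $a$. Hence, given finitely many spaces, every ball contains a ball that is regular for all of them.

The following is the classical prolongation property of fundamental forms; cf. [7].

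**Lemma 3.2.** *Let $U$ be regular for $W$, let $a\in U$, and let $1\le k\le2d$. The partial derivatives of any element of $I_a^k(W)$ belong to $I_a^{k-1}(W)$. In particular, if $u\ne0$ and $\langle u,h\rangle^k\in I_a^k(W)$, then $\langle u,h\rangle^e\in I_a^e(W)$ for $0\le e\le k$.*

*Proof.* Let $w\in W$ satisfy $j_a^{k-1}w=0$. Since the rank is constant, there is a smooth map $b\mapsto w_b\in W$, defined near $a$, with $w_a=w$ and $j_b^{k-1}w_b=0$. Let $\dot w\in W$ be its derivative with respect to $b_i$ at $a$. Differentiating the identities $(\partial^\alpha w_b)(b)=0$ gives

$$\partial^\alpha\dot w(a)=-\partial^\alpha\partial_iw(a)\qquad(|\alpha|\le k-1).$$

Hence $j_a^{k-2}\dot w=0$ and $j_a^{k-1}\dot w=-\partial_i(j_a^kw)$. □

For a lift (1.3) of a relaxation and $x\in K$, write $S_x:=\{\zeta\in S:\pi(\zeta)=v_{2d}(x)\}$. Fix a semialgebraic selection $\zeta(x)$ from the relative interior of $S_x$, and put $B_i(x):=G_i(\zeta(x))$. Let $b_{ir}(x)$, $1\le r\le k_i$, be the columns of $B_i(x)^{1/2}$. These maps are semialgebraic, and $B_i=\sum_rb_{ir}b_{ir}^T$. Define

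$$W_{ir}:=\{c^Tb_{ir}:c\in\mathbb R^{k_i}\},\qquad\text{so that}\qquad \dim W_{ir}\le k_i.$$

We call an open ball $U\subseteq K$ *good* if all $b_{ir}$ are analytic on $U$ and $U$ is regular for all $W_{ir}$, now regarded as spaces of functions on $U$. Every nonempty open subset of $K$ contains a good ball.

**Lemma 3.3.** *Let $U$ be a good ball.*

(i) *If $g\in\mathcal P(\mathcal M)$ has a zero in $K$, then on $U$ it is a finite sum of functions $c^TB_i(x)c$. Hence it is a sum of squares of elements of $\bigcup_{i,r}W_{ir}$.*

(ii) *Let $a\in U$, $u\ne0$ and $\ell(x)=\langle u,x-a\rangle$. If $\ell^{2d}\in\mathcal P(\mathcal M)$, then there are $i$, $r$, $c$ and $\gamma\ne0$ such that*

$$c^TB_i(x)c\le\ell(x)^{2d}\ \text{ on }U,\qquad j_a^d(c^Tb_{ir})=\gamma\langle u,h\rangle^d. \tag{3.3}$$

*Proof.* (i) The affine function $\zeta\mapsto L_{\pi(\zeta)}(g)$ has minimum $0$ on $S$. Apply Lemma 2.2, evaluate at $\zeta(x)$, and split each $Z_i$ into matrices $cc^T$.

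(ii) Apply (i) to $\ell^{2d}$. Each term $c^TB_ic$ is at most $\ell^{2d}$. Each resulting function $w=c^Tb_{ir}$ therefore equals $\ell^d\varphi_w$ with $\varphi_w$ analytic. Since $\sum_w\varphi_w^2=1$, some $\varphi_w(a)$ is nonzero. □

**Theorem 3.4.** *Let $\mathcal M$ be a relaxation with a lift of block order less than $s(d)$. For almost every $\ell\in\Lambda$, the relaxed version of (3.1) has a feasible point with value $(-\eta,-\eta)$ for some $\eta>0$. Consequently, the least block order of a relaxation that is exact for all SOS-convex polynomials of degree at most $2d$ equals $s(d)$.*

*Proof.* For a relaxation with any lift, consider the semialgebraic set

$$E:=\{\ell\in\Lambda:\ell^{2d}\in\mathcal P(\mathcal M)\}.$$

By Lemma 3.1, the first assertion follows if we show that some $k_i\ge s(d)$ whenever $E$ has positive measure.

In that case $E$ has interior points. Hence there are a good ball $U$ and an open ball $V\subseteq\mathbb R^n\setminus\{0\}$ such that $\langle u,x-a\rangle\in E$ for all $(a,u)\in U\times V$. For fixed $i$ and $r$, the pairs $(a,u)$ for which (3.3) can be satisfied form a semialgebraic set. By Lemma 3.3, these finitely many sets cover $U\times V$, so one of them has interior points. After shrinking $U$ and $V$, we may use the same $i$ and $r$ for all pairs.

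Let $a\in U$ and $0\le k\le d$. By Lemma 3.2, the space $I_a^k(W_{ir})$ contains $\langle u,h\rangle^k$ for all $u\in V$. It therefore contains all forms of degree $k$. By (3.2),

$$j_a^d:W_{ir}\to\mathbb R[h]_d\quad\text{is onto for every }a\in U. \tag{3.4}$$

Thus $k_i\ge s(d)$. Finally, $\mathcal M_d$ attains this bound by Lemma 2.1. □

*Remark 3.5.* In Theorem 3.4, both scalarizations return a wrong value. The $\epsilon$-constraint problem with $\epsilon=(0,0)$, and the hybrid problem whose reference point is a feasible zero of $\ell$, have value $0$, while their relaxed values are negative.

The additional hypotheses of [8] do not prevent this. If the LMI is strictly feasible, this $\epsilon$-constraint problem satisfies the Slater condition [8, Assumption 3.3]. Moreover, let $a\in\operatorname{int}K$ be a zero of $\ell$. The failure persists when $\tau\|x-a\|^2$ is added to both objectives, for small $\tau>0$. Hence the bound $s(d)$ also holds for the class of objectives with positive definite Hessians, which is covered by [8, Theorem 3.11].

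The same bound applies to any replacement of the sum of squares cone in the dual problems of [8].

**Corollary 3.6.** *Let $C\subseteq\mathbb R[x]_{2d}$ consist of polynomials that are nonnegative on $K$, and suppose that $\ell^{2d}\in C$ for every affine function $\ell$. Then every lift of $C$ has block order at least $s(d)$.*

*Proof.* Write $C=\pi(S)$ as in (1.3). Let $\mathcal M$ be the set of all $y$ with $y_0=1$ for which there are $Z_i\succeq0$ satisfying

$$L_y(\pi(\zeta))=\sum_i\langle Z_i,G_i(\zeta)\rangle\quad\text{for all }\zeta\in S.$$

These equations are linear in $(y,Z_1,\dots,Z_N)$, so $\mathcal M$ has a lift with the same orders $k_i$. For $x\in K$, the function $\zeta\mapsto\pi(\zeta)(x)$ has minimum $0$ on $S$. Lemma 2.2 then gives $v_{2d}(x)\in\mathcal M$. Thus $\mathcal M$ is a relaxation with $C\subseteq\mathcal P(\mathcal M)$, and Theorem 3.4 applies. □

The constraint on $y$ cannot be split into smaller pieces by other semialgebraic cones either.

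**Theorem 3.7.** *Let $\mathcal M=\pi(\{\zeta:G_i(\zeta)\in\mathcal K_i,\ i=1,\dots,N\})$ be a relaxation, where $\pi$ and the $G_i$ are affine and each $\mathcal K_i\subseteq\mathbb R^{m_i}$ is a closed convex semialgebraic cone. If $\mathcal M$ is exact for all problems (3.1), then some $m_i\ge s(2d)$. This bound is attained.*

*Proof.* Choose a semialgebraic selection $\zeta(x)$ as before, and let $W_i$ be spanned by the $m_i$ coordinates of $G_i(\zeta(x))$. Take a ball $U\subseteq K$ on which these functions are analytic and which is regular for all $W_i$. Fix $a\in U$.

For $u\ne0$, Lemmas 3.1 and 2.2 give $\langle u,x-a\rangle^{2d}=\sum_iw_i$ with $0\le w_i\in W_i$. Each $w_i$ is an analytic multiple of the left-hand side, and one of the multipliers is nonzero at $a$. Hence the algebraic sets

$$\{u:\langle u,h\rangle^{2d}\in I_a^{2d}(W_i)\},\qquad i=1,\dots,N,$$

cover $\mathbb R^n$, so one of them equals $\mathbb R^n$. Lemma 3.2 and (3.2) give $m_i\ge s(2d)$ for that index. The bound is attained by the cone $\{y\in\mathbb R^{s(2d)}:L_y(v_dv_d^T)\succeq0\}$. □

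### 3.2. The case of equality

We next show that, in two or more variables, the moment matrix is locally the only block that can attain the bound.

**Theorem 3.8.** *Let $n\ge2$, and let $\mathcal M$ be a relaxation with a lift of block order at most $s(d)$. Suppose that $\mathcal M$ is exact for (3.1) for a set of $\ell\in\Lambda$ of positive measure. Then there are an index $i$, an invertible matrix $T$ of order $s(d)$ and an open ball $U\subseteq K$ such that, for all $x\in U$ and $\zeta\in S_x$,*

$$G_i(\zeta)=\rho\,Tv_d(x)v_d(x)^TT^T$$

*for some $\rho=\rho(\zeta)\ge0$. Moreover, $\rho>0$ on the relative interior of $S_x$.*

*Proof.* By Lemma 3.1, the set $E$ has positive measure. Take $U,V,i,r$ from the proof of Theorem 3.4, and put $W:=W_{ir}$. By (3.4), we have $k_i=\dim W=s(d)$, and $j_a^d:W\to\mathbb R[h]_d$ is bijective for every $a\in U$.

*Step 1: a common factor at one point.* Fix $a\in U$. For $u\in\mathbb R^n$, let $w_{a,u}\in W$ be the function with $j_a^dw_{a,u}=\langle u,h\rangle^d$. Its Taylor series is

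$$w_{a,u}(a+h)=\sum_{k\ge d}P_k(u,h),$$

where $P_k$ is a polynomial, homogeneous of degree $d$ in $u$ and of degree $k$ in $h$. For $u\in V$, (3.3) shows that $w_{a,u}/\langle u,x-a\rangle^d$ is analytic on $U$. So $P_k(u,\cdot)$ is divisible by $\langle u,h\rangle^d$ for each such $u$.

In $u_1^kP_k$, substitute $h_1=(t-u_2h_2-\dots-u_nh_n)/u_1$. The result is a polynomial in $u,t,h_2,\dots,h_n$. Its coefficients of $1,t,\dots,t^{d-1}$ vanish whenever $u\in V$ and $u_1\ne0$, hence identically. Therefore $\langle u,h\rangle^d$ divides $u_1^kP_k$ in $\mathbb R[u,h]$.

Since $n\ge2$, the prime $u_1$ does not divide $\langle u,h\rangle$. Thus $\langle u,h\rangle^d$ divides $P_k$, and the quotient has degree $0$ in $u$. Comparing Taylor series, we obtain one analytic function $\varphi_a$ on $U$ such that

$$\varphi_a(a)=1,\qquad w_{a,u}=\varphi_a\,\langle u,x-a\rangle^d\quad\text{for all }u\in\mathbb R^n.$$

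*Step 2: the factor does not depend on the point.* Fix $a_0\in U$ and put $\varphi:=\varphi_{a_0}$. Shrink $U$ around $a_0$ so that $\varphi$ has no zero. For $a\in U$, choose $u\ne0$ orthogonal to $a-a_0$, which is possible since $n\ge2$. Then $w_{a_0,u}=\varphi\,\langle u,x-a\rangle^d$, and its image under $j_a^d$ is $\varphi(a)\langle u,h\rangle^d$. By injectivity, $w_{a_0,u}=\varphi(a)w_{a,u}$, that is, $\varphi=\varphi(a)\varphi_a$.

It follows that $\varphi\ell^d\in W$ for every affine $\ell$ with a zero in $U$. These powers span $\mathbb R[x]_d$, so $W=\varphi\,\mathbb R[x]_d$. Hence $b_{ir}=\varphi\,Tv_d$ for an invertible matrix $T$.

*Step 3: the other columns.* Let $b'$ be any column of $B_i^{1/2}$, and define a linear map $\Phi$ on $\mathbb R[x]_d$ by $\Phi(c^TTv_d):=c^Tb'$. For $(a,u)\in U\times V$, take $\ell$, $c$ and $\gamma$ as in (3.3). The second condition there gives $c^TTv_d=\gamma\ell^d/\varphi(a)$, and the first gives $|c^Tb'|\le|\ell|^d$. Hence

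$$j_a^{d-1}\Phi(\langle u,x-a\rangle^d)=0\qquad((a,u)\in U\times V). \tag{3.5}$$

Fix $x_0\in U$ and $u\in V$, and put $\ell_0=\langle u,x-x_0\rangle$. For small $t$, apply (3.5) at $a=x_0-tu/\|u\|^2$. The functions $\Phi((\ell_0+t)^d)$ stay in a bounded subset of a finite-dimensional space, so Taylor's theorem gives

$$\sum_{k=0}^d\binom dk t^{d-k}\,\Phi(\ell_0^k)(x_0)=\Phi((\ell_0+t)^d)(x_0)=O(t^d).$$

Thus $\Phi(\ell_0^k)(x_0)=0$ for $1\le k\le d$. As $u$ ranges over $V$, these powers span the elements of $\mathbb R[x]_d$ that vanish at $x_0$. Therefore $\Phi(g)(x_0)=g(x_0)\,\Phi(1)(x_0)$ for all $g\in\mathbb R[x]_d$, which means that $b'=\Phi(1)\,Tv_d$.

Summing over the columns, we see that $B_i(x)$ is a positive multiple of $Tv_d(x)v_d(x)^TT^T$. Since $\zeta(x)$ lies in the relative interior of $S_x$, the range of $G_i(\zeta)$ is contained in that of $B_i(x)$ for every $\zeta\in S_x$, with equality at relative interior points. This proves the theorem. □

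### 3.3. Structured objectives

Smaller classes of objectives can allow smaller blocks. Let $\mathcal D\subseteq\mathbb R^n\setminus\{0\}$ be nonempty. Denote by $\mathcal R(\mathcal D)$ the class of finite sums of *ridge polynomials* $\psi(\langle u,x\rangle)$, where $u\in\mathcal D$ and $\psi$ is a convex univariate polynomial of degree at most $2d$. For $X\subseteq\mathbb R^n$, put

$$W(X):=\operatorname{span}\{\langle u,x\rangle^k:u\in X,\ 0\le k\le d\}.$$

**Theorem 3.9.** *Let $X_1,\dots,X_t$ be the irreducible components of the Zariski closure of $\mathcal D$ in $\mathbb R^n$. The least block order of a relaxation that is exact for $\mathcal R(\mathcal D)$ equals $\max_j\dim W(X_j)$.*

*Proof.* For $g=\psi(\langle u,x\rangle)$, the polynomial $D_ag$ is a nonnegative univariate polynomial in $\langle u,x\rangle$. It is therefore a sum of squares of elements of $W(X_j)$, for any component $X_j$ containing $u$. Lemma 2.1 gives the upper bound.

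Conversely, take a lift of an exact relaxation and a point $a$ of a good ball. For $u\in\mathcal D$ and $\ell=\langle u,x-a\rangle$, the objectives of (3.1) belong to $\mathcal R(\mathcal D)$. By Lemmas 3.1 and 3.3, the algebraic sets

$$Y_{ir}:=\{u:\langle u,h\rangle^d\in I_a^d(W_{ir})\}$$

cover $\mathcal D$. Being irreducible, each $X_j$ lies in a single $Y_{ir}$. Lemma 3.2 and (3.2) now give $k_i\ge\dim W(X_j)$. □

**Example 3.10.** For a finite set of directions, the optimal order is $d+1$. Next, suppose that $x$ is the coefficient vector of a univariate polynomial, and that each objective is a sum of convex polynomial losses at nodes not known in advance. Then $\mathcal D=\{(1,t,\dots,t^{n-1}):t\in\mathbb R\}$ is an irreducible curve. As a polynomial in $t$, the power $(x_1+x_2t+\dots+x_nt^{n-1})^k$ has $k(n-1)+1$ linearly independent coefficients. The optimal order is therefore

$$d+1+(n-1)\frac{d(d+1)}2.$$

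For $n=10$ and $d=3$ this is $58$, whereas $s(d)=286$.

We now turn to the reduction used in [8, Example 3.13]. Fix integers $d=d_1\ge\dots\ge d_n\ge1$. Let $\kappa$ be the least block order of a relaxation that is exact for all SOS-convex polynomials in $\mathbb R[x]_{2d}$ having degree at most $2d_i$ in $x_i$ for each $i$. Put

$$\mathcal A:=\Big\{\alpha\in\mathbb N^n:\sum_i\frac{\alpha_i}{d_i}\le1\Big\},\qquad \kappa_0:=\max_{1\le i\le n}\binom{i+d_i}{i}.$$

The set $\mathcal A$ indexes the monomials retained by the Newton polytope reduction [12].

**Theorem 3.11.** *We have $\kappa_0\le\kappa\le|\mathcal A|\le d!\,(d+1)!\,\kappa_0$. If every $d_i$ belongs to $\{1,d\}$, then $\kappa=\kappa_0$.*

*Proof.* Let $\mathcal M$ be exact for this class, and fix $i$. By Lemma 3.1, $\ell^{2d_i}\in\mathcal P(\mathcal M)$ for all $\ell\in\Lambda$ that depend only on $x_1,\dots,x_i$. Project $\mathcal M$ onto the moments of degree at most $2d_i$ in these variables. The image has a lift with the same blocks. It is a relaxation for any closed ball inside the projection of $\operatorname{int}K$ to $\mathbb R^i$. Theorem 3.4, with $(i,d_i)$ in place of $(n,d)$, gives $\kappa\ge\binom{i+d_i}{i}$.

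Next, let $g=D_a\tilde g$ with $\tilde g$ in the class, and write $g=\sum w^2$. By convexity, with $e_i$ the unit vectors,

$$g(x)\le\frac1n\sum_ig(nx_ie_i)\le C\Big(1+\sum_ix_i^{2d_i}\Big)$$

for some constant $C$. Hence $w(t^{1/d_1}x_1,\dots,t^{1/d_n}x_n)=O(t)$ as $t\to\infty$, for each fixed $x$. So each $w$ is supported on $\mathcal A$, and Lemma 2.1 gives $\kappa\le|\mathcal A|$.

To bound $|\mathcal A|$, let $n_e$ be the number of indices $i$ with $d_i=e$. Then $\kappa_0\ge n_e^e/e!$, so $n_e\le(d!\,\kappa_0)^{1/e}$. The number of $\alpha\in\mathcal A$ with prescribed sums $\nu_e=\sum_{d_i=e}\alpha_i$ is at most $\prod_en_e^{\nu_e}\le d!\,\kappa_0$, because $\sum_e\nu_e/e\le1$. Since $0\le\nu_e\le e$, there are at most $(d+1)!$ choices of these sums.

Finally, suppose that all $d_i\in\{1,d\}$. We may assume $d>1$, since otherwise $|\mathcal A|=\kappa_0$. Split $x=(x',x'')$, where $x'$ consists of the $n_d$ variables with $d_i=d$. The support condition on the polynomials $w$ gives

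$$g=g_0(x')+2\beta(x')^Tx''+x''^TQx'',$$

where $Q\succeq0$ and the polynomial map $\beta$ takes values in the range of $Q$. The Hessian with respect to $x'$ is positive semidefinite for every $x''$, which forces $\beta$ to be affine. With $Q^+$ the pseudoinverse,

$$g=(x''+Q^+\beta)^TQ(x''+Q^+\beta)+g(x',-Q^+\beta(x')).$$

The first term is a sum of squares from $\mathbb R[x]_1$, and the second is a sum of squares from $\mathbb R[x']_d$. Both spaces have dimension at most $\kappa_0$, so Lemma 2.1 completes the proof. □

**Example 3.12.** The objectives of [8, Example 3.13] have $(d_1,d_2)=(2,1)$, and that example uses one block indexed by $(1,x_1,x_2,x_1^2)$. By Theorem 3.11 and its proof, the two blocks indexed by $(1,x_1,x_1^2)$ and $(1,x_1,x_2)$ are exact for all SOS-convex objectives with these partial degrees. No finite number of blocks of order two is exact for that class.

### 3.4. Beyond SOS-convexity

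One may also ask whether *larger* lifts can handle more objectives than $\mathcal M_d$ does. For classes invariant under translations and dilations, they cannot. The proof is a real-variable version of Scheiderer's infinitesimal argument [15], and we claim no novelty for its mechanism.

**Proposition 3.13.** *Let $\mathcal C\subseteq\mathbb R[x]_{2d}$ be a class of convex polynomials that is closed under $g(x)\mapsto g(a+tx)+\ell(x)$, for $a\in\mathbb R^n$, $t>0$ and affine $\ell$. The following statements are equivalent:*

(i) *some relaxation with a lift is exact for $\mathcal C$;*

(ii) *$D_bg$ is a sum of squares for all $g\in\mathcal C$ and $b\in\mathbb R^n$;*

(iii) *$\mathcal M_d$ is exact for $\mathcal C$.*

*Proof.* Lemma 2.1 gives (ii) ⇒ (iii), and (iii) ⇒ (i) is clear. Assume (i). Put $\tilde g(h):=D_bg(b+h)$, and fix a point $a$ of a good ball. For $t>0$, the polynomial $\tilde g((x-a)/t)$ belongs to $\mathcal C$, is nonnegative and vanishes at $a$. By Lemmas 3.1 and 3.3, it is a sum of squares from $W:=\sum_{i,r}W_{ir}$ on that ball.

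Choose a basis $(w_l)$ of $W$ adapted to the order of vanishing at $a$. Then the lowest-degree Taylor forms $q_l$, of degrees $\nu_l$, are linearly independent. As $t\downarrow0$, the vector $w^t(h):=(t^{-\nu_l}w_l(a+th))_l$ tends to $q(h):=(q_l(h))_l$ uniformly on the unit ball. For small $t$ we have $\tilde g=(w^t)^TZ_tw^t$ there, with $Z_t\succeq0$.

Integrate this identity over the unit ball. Since $\int qq^T\succ0$, the matrices $Z_t$ remain bounded. A limit point $Z\succeq0$ gives $\tilde g=q^TZq$, which proves (ii). □

Saunderson [14] constructed a convex quartic form in 272 variables that is not a sum of squares. Hence, for $n\ge272$ and $d\ge2$, no relaxation with a lift of any size is exact for all convex polynomials of degree at most $2d$. For comparison, Lee, Sisarat and Jiao [11] treat general convex polynomial objectives by hierarchies of relaxations.

## 4. Conclusions

Over any LMI whose feasible set has interior points, the semidefinite programs of [8] use the smallest block order possible for an objective-independent relaxation that is exact for all SOS-convex objectives. For $n\ge2$, the moment matrix itself appears locally in every lift of that order. Restricting the directions or the partial degrees of the objectives can reduce the order, by the amounts described in Theorems 3.9 and 3.11.

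Two questions remain open. We have not found the exact optimal order for arbitrary partial degrees. Also, Theorem 3.4 does not estimate the error $\eta$, so it does not say how many small blocks are needed to approximate the Pareto front to a given accuracy.
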